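# An Iterated Logarithm Rule for the Bandwidth of Regression Estimation with Generalized Additive Noise, and When the Loss Disappears

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pointwise regression estimation when each covariate is contaminated, with known probability, by additive noise of known law. The characteristic function of the resulting perturbation is assumed to be at least $c(1+|t|)^{-\beta}$ in modulus. Over local Hölder classes of unknown order $s$, Mou and Wu bounded the squared error in probability by $(\ln n)\,n^{-2s/(2s+2\beta+d)}$. We give one rule that attains $(\ln\ln n/n)^{2s/(2s+2\beta+d)}$ for all $s>0$, given a bound on second moments. Under a matching upper condition on the noise and nondegenerate class constants, every estimator pays this loss for almost every $s$, even with Gaussian regression errors of known variance. For such errors and bounded regression functions, we also find a threshold: adaptation between $s$ and some larger order is possible without any loss, even in mean square, if and only if $\beta>s+d/2$.

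**Keywords:** Data-driven; Regression estimation; Bandwidth selection; Errors in variables; Lower bound

## 1. Introduction

This paper determines how much is lost by choosing the bandwidth from the data in the model

$$Y=m(X)+\varepsilon,\qquad W=X+B\delta. \tag{1}$$

We observe i.i.d. copies $(W_j,Y_j)$, $j=1,\dots,n$, and estimate $m(x)$ at a fixed point $x\in\mathbb R^d$. The covariate $X$ has an unknown density $f$. The noise $\delta$ has a known density $g$, and $B$ is Bernoulli with known parameter $\alpha\in[0,1]$. The pair $(X,\varepsilon)$ and the variables $B,\delta$ are independent. We assume $E(\varepsilon|X)=0$ and $E(\varepsilon^2|X)\le\sigma^2$, where $\sigma>0$.

The value $\alpha=0$ gives ordinary regression. The value $\alpha=1$ gives regression with errors in variables, whose rates were studied by Fan and Truong [2], Meister [3] and Guo and Liu [4]. Density estimation for general $\alpha$ was treated by Lepski and Willer [5] and Liu and Wu [6].

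Write $u^{ft}(t)=\int u(y)e^{it\cdot y}dy$. The law $\Lambda$ of $B\delta$ has characteristic function $G_\alpha=1-\alpha+\alpha g^{ft}$. As in [1], we assume throughout that, for some $\beta=\beta(\alpha)\ge0$,

$$|G_\alpha(t)|\ge c_0(1+|t|)^{-\beta},\qquad t\in\mathbb R^d. \tag{2}$$

If $\alpha<1$ and $G_\alpha$ has no zero, this holds with $\beta=0$. Put

$$D=2\beta+d,\qquad \rho(s)=\frac{s}{2s+D}.$$

We use the function class of [1]. Let $p=mf$, let $Q$ be the open cube of half-side $r$ centred at $x$, and let $\lfloor s\rfloor$ be the largest integer less than $s$. The class $\zeta_{x,s}$ consists of the models (1) such that

$$\|f\|_\infty+\|m^2f\|_\infty\le C_1,\qquad p\in L^1,\qquad f(x)\ge C_2>0,$$

and both $u=f$ and $u=p$ satisfy

$$|\partial^\gamma u(y)-\partial^\gamma u(z)|\le L|y-z|^{s-\lfloor s\rfloor},\qquad y,z\in Q,\quad|\gamma|=\lfloor s\rfloor .$$

Let $\zeta^N_{x,s}$ be the subclass in which $\|m\|_\infty\le C_3$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. Here $L,r,C_3>0$ are fixed.

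The lower bounds need one more assumption. Let $\kappa$ be the smallest integer greater than $d/2$.

**(A)** We have $C_2<C_1$ and $C_2(2r)^d<1$. If $\beta>0$, then also $G_\alpha\in C^\kappa$ and $|\partial^\gamma G_\alpha(t)|\le c_1(1+|t|)^{-\beta}$ for all $t$ and $|\gamma|\le\kappa$.

For example, $G_1(t)=(1+|t|^2)^{-\beta/2}$ satisfies both noise conditions.

Among data-driven results, the main theorem of Mou and Wu [1] bounds the squared error over $\zeta_{x,s}$ by a multiple of $(\ln n)n^{-2\rho(s)}$ in probability. For $\alpha=1$ and Gaussian errors, Chichignoud et al. [7] obtained moment bounds over anisotropic classes, with $\ln n/n$ in place of $1/n$. Such a logarithm is usually regarded as unavoidable. Indeed, Lepski [8] and Brown and Low [9] showed that in direct models it appears in mean square already for two smoothness classes.

Error bounds in probability behave differently. Cai and Low [10] constructed rate-optimal adaptive estimators of linear functionals at a prescribed error probability in Gaussian models. Juditsky and Nemirovski [11] adapt to $N$ convex models at the cost of a factor of order $\ln N$ in the sample size. Armstrong [12] showed that adaptive testing at a point costs $\ln\ln n$. These works suggest an iterated logarithm, but they do not treat model (1).

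We prove three results.

- **Theorem 1.** One rule has squared error $O((\ln\ln n/n)^{2\rho(s)})$ with probability tending to one, uniformly over $\zeta_{x,s}$, for every $s>0$.
- **Theorem 2.** Under (A), every estimator pays this loss for almost every $s$, already on $\zeta^N_{x,s}$, whatever the value of $\beta$.
- **Theorem 3.** On $\zeta^N_{x,s}$, a second rule has no loss at all, in mean square, over any finite set of orders satisfying an explicit separation condition. Under (A), a lower order $s$ can take part in such adaptation exactly when $\beta>s+d/2$.

The last two results rest on a feature of model (1). A critical bump in $m$, of height $\theta$ and width $h$, changes $EY^2$ by about $\theta^2h^d$. This is far larger than $n^{-1/2}$ when $\beta>s+d/2$. If the error variance is known, the bump is then detected through $Y^2$, and the usual lower-bound comparison with $m\equiv0$ fails. Theorem 3 exploits this. Theorem 2 overcomes it by hiding the bump beside a rapid oscillation.

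Several tools are borrowed. The form of the first rule is due to Goldenshluger and Lepski [13]. Medians of means are classical; see [14] for their use in regression. Deconvolution local polynomials come from Delaigle, Fan and Carroll [15]. That a rough mean can imitate variance is an idea from variance function estimation [16]. Using a known variance to certify a fit is familiar from adaptive confidence sets [17].

## 2. Data-Driven

After a translation we take $x=0$. We write $a\lesssim b$ if $a\le Cb$, where $C$ does not depend on $n$, on the bandwidths, or on the member of the class.

### 2.1 The selecting rule

For $1\le\ell\le n$, take $\ell$ disjoint blocks of $\lfloor n/\ell\rfloor$ observations, where the brackets now denote the ordinary integer part. The *median of means* is a median of the $\ell$ block averages.

**Lemma 1** For i.i.d. variables with variance at most $v$, the median of means is within $8\sqrt{\ell v/n}$ of the expectation with probability at least $1-e^{-\ell}$.

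**Proof** Each block average has variance at most $2\ell v/n$, so it exceeds this distance with probability at most $1/32$. If the median exceeds it, at least $\ell/2$ block averages do. That event has probability at most $2^\ell32^{-\ell/2}\le e^{-\ell}$. ∎

Let $\psi\in L^1$ be real and continuous, with $\psi^{ft}$ supported in $[-1,1]^d$. For $0<h\le1$ define the real function

$$R_{h,\psi}(w)=(2\pi)^{-d}\int e^{it\cdot w}\,\frac{\psi^{ft}(-ht)}{G_\alpha(t)}\,dt .$$

**Lemma 2** Let $Z$ be a function of $(X,\varepsilon)$ with $E(Z^2|X=y)f(y)\le M$ for all $y$. Then

$$E[ZR_{h,\psi}(W)]=h^{-d}\int\psi(y/h)E(Z|X=y)f(y)\,dy,$$

$$E[Z^2R_{h,\psi}(W)^2]\le M\|R_{h,\psi}\|_2^2\lesssim Mh^{-D}.$$

**Proof** Fourier inversion gives $E[R_{h,\psi}(W)|X,\varepsilon]=h^{-d}\psi(X/h)$, which yields the mean. The second moment is at most $M\iint R_{h,\psi}(y+u)^2dy\,\Lambda(du)=M\|R_{h,\psi}\|_2^2$. Plancherel's identity and (2) bound this norm. ∎

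**Lemma 3** On $\zeta_{x,s}$, each $u\in\{f,p\}$ has a polynomial $P_u$ of degree at most $\lfloor s\rfloor$, with uniformly bounded coefficients, such that $|u(y)-P_u(y)|\lesssim|y|^s$ on $\mathbb R^d$. If $\|m\|_\infty\le C_3$, the same holds for $u=m$.

**Proof** Note that $|p|=(f\cdot m^2f)^{1/2}\le C_1$. Let $P_u$ be the Taylor polynomial at $0$. The inequality holds on $Q$ by Taylor's formula. Hence $P_u$ is uniformly bounded on $Q$, and so are its coefficients. Outside $Q$, we have $|u|+|P_u|\lesssim|y|^s$.

In particular, $f\ge C_2/2$ and $P_f\ge C_2/2$ on a fixed ball around $0$. On that ball, $m=P_p/P_f+O(|y|^s)$. Take for $P_m$ the Taylor polynomial of $P_p/P_f$ of degree $\lfloor s\rfloor$, and use $|m|\le C_3$ outside the ball. ∎

Fix a real Schwartz function $K$ such that $K^{ft}$ is supported in $[-1,1]^d$ and equals one near $0$. Then $\int K=1$, and all higher moments of $K$ vanish. Put

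$$\Omega=\{2^{-j}:0\le j\le\log_2n\},\qquad M=C_1(1+\sigma^2).$$

For $h\in\Omega$, let $\hat p_h$ and $\hat f_h$ be the medians of means, with $\ell$ blocks, of $Y_jR_{h,K}(W_j)$ and $R_{h,K}(W_j)$. Write $\hat T_h=(\hat p_h,\hat f_h)$, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^2$. Define

$$\mu_h=8\sqrt{M\ell/n}\,\|R_{h,K}\|_2,\qquad 
\hat\xi_h=\max_{h'\in\Omega,\ h'\le h}\big(\|\hat T_h-\hat T_{h'}\|-\mu_h-\mu_{h'}\big)_+ .$$

Let $\hat h$ minimize $\hat\xi_h+2\mu_h$ over $\Omega$. Set $\hat m=\hat p_{\hat h}/\hat f_{\hat h}$, with value $0$ if the denominator vanishes. The rule uses $G_\alpha$ and the bound $M$, but not $s$, $L$, $r$ or $C_2$.

**Theorem 1** Assume (2). For every $s>0$ there are $C,c>0$ such that, whenever $1\le\ell\le cn$,

$$\sup_{\zeta_{x,s}}P\Big[|\hat m-m(x)|^2>C(\ell/n)^{2\rho(s)}\Big]\le2(1+\log_2n)e^{-\ell}.$$

In particular, with $\ell=\lceil3\ln\ln n\rceil$, for every $s>0$, a suitable $C$ and all large $n$,

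$$\sup_{\zeta_{x,s}}P\Big[|\hat m-m(x)|^2>C\Big(\frac{\ln\ln n}{n}\Big)^{\frac{2s}{2s+2\beta+d}}\Big]\le\frac5{(\ln n)^2}. \tag{3}$$

**Proof** Let $T=(p(0),f(0))$. Lemma 2 applies to $Z=Y$ and $Z=1$ with the above $M$. By Lemma 3 and the moments of $K$, both biases are at most $C'h^s$. Thus Lemma 1 gives

$$\|\hat T_{h'}-T\|\le\mu_{h'}+C'h'^s\quad\text{for all }h'\in\Omega,$$

except on an event of probability at most $2|\Omega|e^{-\ell}$. We work outside that event.

Fix $h\in\Omega$ and put $a=C'h^s$. Then $\hat\xi_h\le2a$, and therefore $\hat\xi_{\hat h}+2\mu_{\hat h}\le2a+2\mu_h$. If $\hat h\le h$, then

$$\|\hat T_{\hat h}-T\|\le\mu_{\hat h}+a\le2a+\mu_h.$$

If $\hat h>h$, then

$$\|\hat T_{\hat h}-T\|\le(\hat\xi_{\hat h}+\mu_{\hat h}+\mu_h)+(\mu_h+a)\le3a+4\mu_h .$$

Take the smallest $h\in\Omega$ with $h\ge(\ell/n)^{1/(2s+D)}$. It is at most twice this bound. Since $\mu_h\lesssim\sqrt{\ell h^{-D}/n}$, we obtain $\|\hat T_{\hat h}-T\|\lesssim(\ell/n)^{\rho(s)}$.

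For small $c$, this implies $\hat f_{\hat h}\ge C_2/2$. Finally,

$$\hat m-m(0)=\frac{(\hat p_{\hat h}-p(0))-m(0)(\hat f_{\hat h}-f(0))}{\hat f_{\hat h}},\qquad |m(0)|\le C_1/C_2 .$$

The first assertion follows, and (3) is a special case. ∎

### 2.2 The factor $\ln\ln n$ is necessary

Assume (A) in this subsection. Define

$$\|u\|_*^2=\int(1+|t|)^{-2\beta}|u^{ft}(t)|^2dt,\qquad N_0=\lceil\beta\rceil .$$

**Lemma 4** Let $0<\lambda\le H\le1$ and $0<h\le1$.

(i) If $u\in L^2$ is supported in $\{|y|\le H\}$ and $\int y^\gamma u=0$ for $|\gamma|\le N_0$, then $\|u\|_*\lesssim H^\beta\|u\|_2$.

(ii) For an integer $l\ne0$ and an integer $N\ge0$,

$$\|U(y/H)e^{ily_1/\lambda}\|_*\lesssim H^{d/2}\big(\lambda^\beta+(\lambda/H)^N\big)\|U\|_{W^{N,2}} .$$

(iii) If $u\in C_c^\infty$ is fixed, $s>0$ and $\beta\le s+d/2$, then $\|u(\cdot/h)\|_*\lesssim h^{D/2-s}$.

**Proof** (i) For $|t|\le1/H$, Taylor's formula gives

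$$|u^{ft}(t)|\lesssim(H|t|)^\beta\|u\|_1\lesssim(H|t|)^\beta H^{d/2}\|u\|_2.$$

Integrate this bound, and use Plancherel's identity on $|t|>1/H$.

(ii) The transform is $H^dU^{ft}(H(t+le_1/\lambda))$. On $|t|>1/(2\lambda)$, the weight is at most $(2\lambda)^{2\beta}$. On the remaining set, the argument of $U^{ft}$ has modulus at least $H/(2\lambda)$. These two regions give the two terms.

(iii) The squared norm is $h^{2d}\int(1+|t|)^{-2\beta}|u^{ft}(ht)|^2dt$. If $\beta>d/2$, it is $\lesssim h^{2d}\le h^{D-2s}$. Otherwise put $\beta'=(\beta-s)_+<d/2$ and bound the weight by $|t|^{-2\beta'}$. This gives $O(h^{2\beta'+d})$, and $h^{2\beta'+d}\le h^{D-2s}$. ∎

Let $f_0=C_2$ on $Q$ and $f_0(y)=\min\{C_2,a_0(1+|y|)^{-2\kappa}\}$ outside $Q$. By (A), we can choose $a_0>0$ so that $\int f_0=1$. All models below have design density $f_0$ and independent $N(0,\sigma^2)$ errors.

**Lemma 5** Let $m_0,m_1$ be supported in $Q$ and bounded in modulus by $a\le1$. Let $P_0,P_1$ be the corresponding laws of $(W,Y)$. For each fixed integer $k_0\ge1$,

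$$\chi^2(P_1,P_0)^{1/2}\lesssim\sum_{k=1}^{k_0}\|m_1^k-m_0^k\|_*+a^{k_0+1}.$$

**Proof** Let $h_w=\Lambda*f_0$. We first show that every $u\in L^2$ supported in $Q$ satisfies

$$\int(\Lambda*u)^2/h_w\lesssim\|u\|_*^2. \tag{4}$$

For $\beta=0$, this follows from the Cauchy–Schwarz inequality $(\Lambda*u)^2\le h_w\cdot\Lambda*(u^2/f_0)$.

For $\beta>0$, use $h_w(w)\gtrsim(1+|w|)^{-2\kappa}$. By Plancherel's identity, the Leibniz rule and (A), the left side of (4) is

$$\lesssim\sum_{|\gamma|\le\kappa}\|\partial^\gamma(G_\alpha u^{ft})\|_2^2\lesssim\sum_{|\gamma|\le\kappa}\|y^\gamma u\|_*^2.$$

On $Q$, each $y^\gamma$ agrees with a fixed function in $C_c^\infty$. Multiplication by such a function is bounded for the Sobolev norm $\|\cdot\|_*$. This proves (4).

Let $\varphi$ be the $N(0,\sigma^2)$ density, and put

$$\underline\varphi(v)=\inf_{|z|\le1}\varphi(v-z),\qquad\bar\varphi(v)=\max_{k\le k_0+1}\sup_{|z|\le1}|\varphi^{(k)}(v-z)| .$$

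Then $\int\bar\varphi^2/\underline\varphi<\infty$. The density of $P_i$ is $q_i(w,v)=\Lambda*[f_0\,\varphi(v-m_i)](w)$, so $q_0\ge h_w\underline\varphi$. Taylor's formula gives

$$|q_1-q_0|(w,v)\lesssim\bar\varphi(v)\Big[\sum_{k=1}^{k_0}|\Lambda*(m_1^k-m_0^k)|(w)+a^{k_0+1}h_w(w)\Big].$$

Square, divide by $h_w\underline\varphi$, integrate, and apply (4). ∎

The next lemma is the main step. From now on, probabilities of events refer to samples of size $n$.

**Lemma 6** For every $s_*>0$ there are $\nu,A>0$ such that the following holds for all large $n$, with $I=[s_*-\nu,s_*+\nu]$.

There is a model $P_0\in\bigcap_{s\in I}\zeta^N_{x,s}$ with $m_0(0)=0$. For each $s\in I$ and $\ell\in[1,\ln n]$, there is a model $P_{s,\ell}\in\zeta^N_{x,s}$ whose regression function equals $(\ell/n)^{\rho(s)}$ at $0$, and

$$P_{s,\ell}(E)^2\le e^{A\ell}P_0(E)\quad\text{for every event }E. \tag{5}$$

If $\beta\le s_*+d/2$, then for $s=s_*$ the same conclusion holds with $m_0\equiv0$.

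**Proof** The Cauchy–Schwarz inequality gives $P_1(E)^2\le P_0(E)(1+\chi^2(P_1,P_0))^n$. So it suffices to obtain $\chi^2\lesssim\ell/n$ for one observation.

*Step 1. Scales.* Fix an integer $k_0\ge2+D/s_*$, and put $\eta=s_*/(2s_*+2\beta)$. The number $\nu\le\min(s_*/2,1)$ will be chosen small. Define

$$\lambda=n^{-1/(2s_*+D)},\qquad H=\lambda^{1-\eta},\qquad\theta_0=\lambda^{s_*+2\nu},$$

$$\theta=(\ell/n)^{\rho(s)},\qquad h=A_0\theta^{1/s},$$

where the constant $A_0\ge1$ is chosen in Step 4. Then

$$n^{-1/2}=\lambda^{s_*+D/2},\qquad h=\lambda^{1+O(\nu)},\qquad\theta=\lambda^{s_*+O(\nu)}.$$

Here $O(\nu)$ denotes a number bounded, for large $n$, by $\nu$ times a constant depending only on $s_*,\beta,d$. For small $\nu$, we have $h/H\to0$.

*Step 2. Fixed functions.* Take an open ball $O\subset\{1/2<|u|<1\}$. Monomials are linearly independent on $O$. Hence there are $e_\gamma\in C_c^\infty(O)$ with

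$$\int u^{\gamma'}e_\gamma(u)\,du=\mathbf 1_{\gamma=\gamma'},\qquad|\gamma|,|\gamma'|\le N_0 .$$

Subtracting a combination of them from a smooth bump, we obtain $b\in C_c^\infty(\{|u|<1\})$ with $b(0)=1$ and $\int u^\gamma b=0$ for $|\gamma|\le N_0$. Choose also $\Xi\in C_c^\infty(\{1/4<|u|<2\})$ equal to one on $O$.

For $\tau\in\mathbb R^{k_0}$ and $1\le k\le k_0$, define

$$\Phi(z,\tau)=\cos z+\sum_{j=1}^{k_0}\tau_j\cos^{j-1}z,\qquad F_k(\tau)=\frac1{2\pi}\int_0^{2\pi}\Phi(z,\tau)^kdz .$$

We have

$$\partial_jF_k(0)=\frac k{2\pi}\int_0^{2\pi}\cos^{k-1}z\,\cos^{j-1}z\,dz.$$

Up to the row factors $k$, this is the Gram matrix of linearly independent functions, so it is invertible. The inverse function theorem gives a smooth map $\Theta$ near $0$ with $\Theta(0)=0$ and $F(\Theta(w))=F(0)+w$.

*Step 3. The two regression functions.* Put $w_1=0$ and, for $2\le k\le k_0$,

$$w_k(v)=-\Big(\frac\theta{\theta_0}\Big)^k\sum_{|\gamma|\le N_0}\Big(\frac hH\Big)^{d+|\gamma|}\Big(\int u^\gamma b(u)^kdu\Big)e_\gamma(v).$$

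Every fixed $C^N$ norm of $w=(w_1,\dots,w_{k_0})$ is $\lesssim\omega$, where $\omega=\lambda^{\eta d+O(\nu)}$. For small $\nu$, we have $\omega\to0$. Thus $\tau(v)=\Theta(w(v))$ is well defined for large $n$. It is supported in $O$, and its $C^N$ norms are also $\lesssim\omega$. Set

$$m_0(y)=\theta_0\,\Xi(y/H)\cos(y_1/\lambda),$$

$$m_1(y)=\theta\,b(y/h)+\theta_0\,\Xi(y/H)\,\Phi\big(y_1/\lambda,\tau(y/H)\big).$$

The two terms of $m_1$ have disjoint supports for large $n$. We have $m_0(0)=0$ and $m_1(0)=\theta$. Moreover, $m_0$ does not depend on $s$ or $\ell$.

*Step 4. Membership.* Suppose $\|\partial^\gamma u\|_\infty\le a\,t^{-|\gamma|}$ for $|\gamma|\le\lfloor s\rfloor+1$. Considering separately distances above and below $t$ shows that the Hölder constant of order $s$ of $u$ is at most $2\sqrt d\,at^{-s}$.

The oscillating terms therefore have Hölder constant $\lesssim\theta_0\lambda^{-s}\le\lambda^\nu\to0$. The bump has Hölder constant $\lesssim\theta h^{-s}=A_0^{-s}$. Choose $A_0$ so that the latter constant is at most $L/(2C_2)$ for all $s\in[s_*/2,s_*+1]$.

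Both $m_i$ are supported in $Q$ for large $n$ and tend to zero uniformly. Since $f_0=C_2$ on $Q$ and $C_2<C_1$, both models lie in $\zeta^N_{x,s}$.

*Step 5. Distance.* Expand $\Phi(z,\tau)^k-\cos^kz$ as a trigonometric polynomial in $z$. Its constant term is $F_k(\tau)-F_k(0)$. Its other coefficients are polynomials in $\tau$ that vanish at $0$. Since $\Xi=1$ wherever $\tau\ne0$, for $1\le k\le k_0$ we get

$$m_1^k-m_0^k=u_k+\theta_0^k\sum_{0<|l|\le k_0^2}U_{k,l}(y/H)e^{ily_1/\lambda},$$

where

$$u_k=\theta^kb(y/h)^k+\theta_0^kw_k(y/H),\qquad \|U_{k,l}\|_{W^{N,2}}\lesssim\omega .$$

By construction, every $u_k$ has vanishing moments up to order $N_0$, and $\|u_k\|_2\lesssim\theta^kh^{d/2}$. Apply Lemma 4(i), with radius $h$ for $k=1$ and radius $H$ for $k\ge2$. This gives

$$\|u_1\|_*\lesssim\theta h^{D/2}\lesssim\sqrt{\ell/n},$$

$$\|u_k\|_*\lesssim H^\beta\theta^2h^{d/2}=n^{-1/2}\lambda^{s_*-\eta\beta+O(\nu)},\qquad k\ge2 .$$

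Apply Lemma 4(ii) with $\eta N\ge\beta$. Each oscillating term has norm

$$\lesssim\theta_0\,\omega H^{d/2}\lambda^\beta=n^{-1/2}\lambda^{\eta d/2+O(\nu)} .$$

Both $s_*-\eta\beta$ and $\eta d/2$ are positive. For small $\nu$, the last two bounds are therefore $o(n^{-1/2})$. Also $\|m_i\|_\infty\le\lambda^{s_*/2}$, so $\|m_i\|_\infty^{k_0+1}\le n^{-1/2}$. Lemma 5 now gives $\chi^2\lesssim\ell/n$, uniformly in $s$ and $\ell$.

*Step 6. The case $\beta\le s+d/2$, $s=s_*$.* Take $m_0=0$ and $m_1=\theta b(\cdot/h)$. The term $k=1$ and the remainder in Lemma 5 are bounded as before. For $k\ge2$, Lemma 4(iii) gives

$$\|m_1^k\|_*\lesssim\theta^2h^{D/2-s}\lesssim\theta h^{D/2}\lesssim\sqrt{\ell/n}.$$

This completes the proof. ∎

**Theorem 2** Assume (A). There are constants $c(s)>0$ such that, for every sequence of estimators $\hat m_n$ and Lebesgue-almost every $s>0$,

$$\limsup_{n\to\infty}\ \sup_{\zeta^N_{x,s}}P\Big[|\hat m_n-m(x)|^2>c(s)\Big(\frac{\ln\ln n}{n}\Big)^{\frac{2s}{2s+2\beta+d}}\Big]=1 .$$

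**Proof** Countably many of the intervals in Lemma 6 cover $(0,\infty)$, so we may fix one interval $I$. Put

$$\ell_n=\frac{\ln\ln n}{2A},\qquad\theta_n(s)=(\ell_n/n)^{\rho(s)},\qquad E_n(s)=\{|\hat m_n-\theta_n(s)|\le\theta_n(s)/4\}.$$

For an integer $i\ge1$, let $I_{n,i}$ be the set of $s\in I$ with $P_{s,\ell_n}(E_n(s))\ge1/i$. By (5),

$$P_0(E_n(s))\ge i^{-2}(\ln n)^{-1/2},\qquad s\in I_{n,i}.$$

The derivative of $\rho$ is bounded away from zero on $I$. Hence there is $C$ such that, for large $n$, the condition $|s-s'|\ge C/\ln n$ makes $\theta_n(s)$ and $\theta_n(s')$ differ by a factor of at least $2$. The events $E_n(s)$ and $E_n(s')$ are then disjoint.

It follows that a $C/\ln n$-separated subset of $I_{n,i}$ has at most $i^2\sqrt{\ln n}$ points. So $I_{n,i}$ has outer measure at most $2Ci^2/\sqrt{\ln n}$, which tends to zero. Consequently

$$\bigcup_i\bigcup_{n_0}\bigcap_{n\ge n_0}I_{n,i}$$

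is a null set. For every other $s\in I$, we have $\liminf_nP_{s,\ell_n}(E_n(s))=0$. This is the assertion, with $c(s)=(2A)^{-2\rho(s)}/16$. ∎

Since $\zeta^N_{x,s}\subset\zeta_{x,s}$, under (A) the term $\ln\ln n$ in (3) cannot be replaced by $o(\ln\ln n)$ on any interval of orders. This remains true in the weaker iterated-limit criterion of [1].

### 2.3 A rule without loss

The proof of Lemma 6 compares only nearby orders. For well separated orders the conclusion is different.

**Theorem 3** (a) Assume (2), and let $0<s_1<\dots<s_J$ satisfy

$$2\beta\Big(1-\frac{s_{j-1}}{s_j}\Big)>2s_{j-1}+d,\qquad j=2,\dots,J. \tag{6}$$

There is a data-driven estimator $\tilde m$, which uses $\sigma^2$ and $C_3$, such that

$$\sup_{\zeta^N_{x,s_i}}E|\tilde m-m(x)|^2\lesssim n^{-\frac{2s_i}{2s_i+2\beta+d}},\qquad i=1,\dots,J .$$

(b) Assume (A), and let $0<s<s'$. Suppose that $\beta\le s+d/2$, or that $s'-s\le\nu$, with $\nu$ from Lemma 6 for $s_*=s$. Then no estimator has error uniformly $O_P(n^{-\rho(s)})$ on $\zeta^N_{x,s}$ and uniformly $O_P(n^{-\rho(s')})$ on $\zeta^N_{x,s'}$. Moreover, an estimator with maximal mean squared error $O(n^{-2\rho(s')})$ on $\zeta^N_{x,s'}$ has maximal mean squared error $\gtrsim(\ln n/n)^{2\rho(s)}$ on $\zeta^N_{x,s}$.

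**Proof of (a)** *Step 1. Local fits.* Fix an integer $N\ge s_J$. Let $\Upsilon\ge0$ be a nonzero Schwartz function with $\Upsilon^{ft}$ supported in $[-1,1]^d$, and put

$$\Psi=(1+|\cdot|^2)^{-N-d}*\Upsilon .$$

Then $\Psi(u)$ lies between two positive multiples of $(1+|u|^2)^{-N-d}$. Its product with any monomial of degree at most $2N$ is an admissible $\psi$ in Lemma 2. Define

$$\langle u,v\rangle_h=h^{-d}\int\Psi(y/h)u(y)v(y)f(y)\,dy ,$$

with norm $|\cdot|_h$. Let $q_h$ be the orthogonal projection of $m$ on the polynomials of degree at most $N$. Put $\Delta_h=|m-q_h|_h^2$.

Let $\mathcal A_h$ be the Gram matrix of the monomials $(y/h)^\gamma$, $|\gamma|\le N$, with the constant listed first. Let $v_h$ be the vector of their inner products with $m$, and let $c_h=|m|_h^2$. Then

$$q_h(0)=(\mathcal A_h^{-1}v_h)_1,\qquad\Delta_h=c_h-v_h^\top\mathcal A_h^{-1}v_h. \tag{7}$$

Work on $\zeta^N_{x,s_i}$ with $h$ small. All entries of $\mathcal A_h,v_h,c_h$ are bounded. Since $f\ge C_2/2$ near $0$, the smallest eigenvalue of $\mathcal A_h$ is bounded away from zero. Hence $|q(0)|\lesssim|q|_h$ for every polynomial $q$ of degree at most $N$.

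Lemma 3 gives $|m-P_m|_h\lesssim h^{s_i}$ and $P_m(0)=m(0)$. Since $q_h-P_m$ is the projection of $m-P_m$,

$$\Delta_h\lesssim h^{2s_i},\qquad|q_h(0)-m(0)|\lesssim h^{s_i}. \tag{8}$$

For $h\le H$, we have $\Psi(y/h)\lesssim\Psi(y/H)$. Also $q_h-q_H$ is the projection of $m-q_H$ for $\langle\cdot,\cdot\rangle_h$. Therefore

$$|q_h(0)-q_H(0)|\lesssim|m-q_H|_h\lesssim(H/h)^{d/2}\Delta_H^{1/2}. \tag{9}$$

*Step 2. Estimation.* Apply Lemma 2 with $Z=1$, $Z=Y$ and $Z=Y^2-\sigma^2$. Each entry of $\mathcal A_h,v_h,c_h$ is then the mean of an observable variable with variance $\lesssim h^{-D}$. Both expressions in (7) are uniformly Lipschitz on a neighbourhood of fixed radius around the true entries.

Define $\tilde m_h$ by substituting sample means in the first expression and truncating to $[-C_3,C_3]$. Define $\hat\Delta_h$ by substituting medians of means with $\lceil\ln n\rceil$ blocks in the second. Use the value $0$ when the estimated matrix is singular.

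Let $\bar q_h$ be the truncation of $q_h(0)$ to $[-C_3,C_3]$. Then $|\tilde m_h-\bar q_h|$ is at most a constant times the largest error in the entries. Inside the neighbourhood this follows from the Lipschitz bound, and outside it from the truncation. Thus

$$E|\tilde m_h-\bar q_h|^2\lesssim h^{-D}/n. \tag{10}$$

If $H^{-D}\ln n/n\to0$, Lemma 1 gives, with probability $1-O(1/n)$,

$$|\hat\Delta_H-\Delta_H|\lesssim\sqrt{H^{-D}\ln n/n}. \tag{11}$$

*Step 3. The rule.* Put $h_j=n^{-1/(2s_j+D)}$. For $j\ge2$ choose $a_j$ with

$$\frac{2s_{j-1}+d}{2s_j+d}<a_j<\min\Big\{1-\frac{2s_{j-1}}{2\beta-d},\ \frac{2s_{j-1}+D}{2s_j+D}\Big\}.$$

This is possible. Condition (6) implies $2\beta>d$ and, after rearrangement, says that the left side is below the first term of the minimum. It is below the second because $D>d$. Set

$$H_j=h_{j-1}^{a_j},\qquad\pi_j=h_{j-1}^{2s_{j-1}}(h_{j-1}/H_j)^d .$$

Then $h_{j-1}\le h_j\le H_j\to0$ and $\pi_j\to0$. Moreover,

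$$\frac{H_j^{2s_j}}{\pi_j}=h_{j-1}^{a_j(2s_j+d)-(2s_{j-1}+d)},\qquad
\frac{\sqrt{H_j^{-D}/n}}{\pi_j}=h_{j-1}^{(1-a_j)(\beta-d/2)-s_{j-1}}. \tag{12}$$

Both exponents are positive. Let $\hat\jmath$ be the largest $j\in\{1,\dots,J\}$ such that $\hat\Delta_{H_l}\le\pi_l$ for all $2\le l\le j$. Define $\tilde m=\tilde m_{h_{\hat\jmath}}$.

*Step 4. Risk.* By (11) and (12), with probability $1-O(1/n)$ we have $|\hat\Delta_{H_l}-\Delta_{H_l}|\le\pi_l/2$ for all $l$. Consider this event.

For $2\le l\le i$, (8) and (12) give $\Delta_{H_l}\lesssim H_l^{2s_l}=o(\pi_l)$. Hence $\hat\jmath\ge i$ for large $n$.

For $i<l\le\hat\jmath$, we have $\Delta_{H_l}\le2\pi_l$. Applying (9) with $h=h_{l-1}$ and with $h=h_l$ yields

$$|q_{h_l}(0)-q_{h_{l-1}}(0)|\lesssim(H_l/h_{l-1})^{d/2}\pi_l^{1/2}=n^{-\rho(s_{l-1})}\le n^{-\rho(s_i)} .$$

Sum over $l$ and use (8) at $h_i$. Truncation cannot increase the distance to $m(0)$, so $|\bar q_{h_{\hat\jmath}}-m(0)|\lesssim n^{-\rho(s_i)}$.

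On the complementary event the error is at most $2C_3$. Therefore (10) gives

$$E|\tilde m-m(0)|^2\lesssim n^{-2\rho(s_i)}+\sum_{j\ge i}\frac{h_j^{-D}}n+\frac1n\lesssim n^{-2\rho(s_i)} .$$

**Proof of (b)** In either case, Lemma 6 provides $P_0\in\zeta^N_{x,s'}$ and $P_{s,\ell}\in\zeta^N_{x,s}$ satisfying (5). Put $\theta=(\ell/n)^{\rho(s)}$ and $E=\{|\hat m_n|\ge\theta/2\}$. Outside $E$, the error under $P_{s,\ell}$ exceeds $\theta/2$.

For the first claim, fix any $\ell\ge1$. The assumed rate on $\zeta^N_{x,s'}$ implies $P_0(E)\to0$, so $P_{s,\ell}(E)\to0$ by (5). The error thus exceeds $\ell^{\rho(s)}n^{-\rho(s)}/2$ with probability tending to one. Since $\ell$ is arbitrary, it is not uniformly $O_P(n^{-\rho(s)})$.

For the second claim, take $\ell=c\ln n$ with $0<c\le1$ and $Ac<2(\rho(s')-\rho(s))$. Markov's inequality gives $P_0(E)\lesssim n^{-2(\rho(s')-\rho(s))}$. Again (5) yields $P_{s,\ell}(E)\to0$. The mean squared error under $P_{s,\ell}$ is therefore at least $(1-o(1))\theta^2/4$. ∎

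For fixed $s$, condition (6) holds with a sufficiently large second order exactly when $\beta>s+d/2$. Together with part (b), this gives the threshold stated in the abstract. For example, with $d=1$, $\alpha=1$ and Laplace noise, we have $\beta=2$, and (6) holds for the orders $1/4$, $1/2$ and $2$.

Under (A), the rates in part (a) are minimax even when $s$ is known. Indeed, take $\ell=1$ in Lemma 6 and $E$ as above. Then (5) forces $P_0(E)\ge e^{-A}/4$ or $P_{s,1}(E)\le1/2$.

The proof of part (a) does not need normality or independence of $\varepsilon$. It uses only $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=\sigma^2$ and a uniform bound on $E(\varepsilon^4|X)$.

## 3. Conclusion

For regression with generalized additive noise satisfying (2), the factor $\ln n$ in the squared error bound of [1] can be reduced to $(\ln\ln n)^{2s/(2s+2\beta+d)}$, using only a bound on second moments. Under (A), this order is optimal on every interval of smoothness, even for Gaussian errors of known variance. For those errors and bounded regression functions, finite sets of orders satisfying (6) admit adaptation without loss in mean square. Under (A), the threshold $\beta>s+d/2$ for this phenomenon is exact. We have not determined the smallest separation that allows it: condition (6) is sufficient, and Theorem 3(b) shows that some separation is necessary.
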